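# Near-Minimax Quantized Radio Map Estimation by Reduction to a Single Emitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Spectrum cartography* (SC) reconstructs received power over an $I\times J$ grid and $K$ frequency bins from $N$ sensors. Published guarantees for blind quantized SC concern the global maximizer of a likelihood that couples all $R$ emitters. This work shows that the emitters can be decoupled. Suppose that the map is a nonnegative sum of $R$ emitters, and that a generative prior gives mass at least $\exp(-H)$ to a small neighborhood of each emitter's spatial loss field. The sensors are drawn independently from any distribution. Each sends $b$ bits, $1\le b\le K$, using shared randomness and no feedback. The proposed estimator has expected capped squared error $\widetilde O(R(H+K/b)/N)$ in decibels. For worst-case priors and deployments, with $H\gtrsim\log R$ and a large enough grid, this is optimal among all $b$-bit protocols up to logarithmic factors. The estimator runs in polynomial time given a posterior sampler for *one* emitter. For a prior on $p$ listed fields it needs no sampler and takes time linear in $p$. For the nonnegative block-term tensor model with rank-$L$ fields, the same idea gives an unconditional polynomial-time estimator with error $\widetilde O((I+J)(RL)^2/N)$ from one bit per sensor and bin. These rates use a new periodic quantizer. With a Gaussian quantizer, the bounds gain a term of order $N^{-1/2}$.

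**Index Terms.** Radio map estimation, spectrum cartography, deep generative model, block-term tensor decomposition, one-bit quantization.

## I. Introduction

A radio map records the received power at every location and frequency of a region. *Spectrum cartography* (SC) estimates it from a few sensors. This is possible because the map is a sum of $R$ terms, each the product of an emitter's *spatial loss field* (SLF) and its *power spectral density* (PSD).

Zhang et al. [2] modeled each SLF as a rank-$L$ matrix, which yields a *block-term tensor decomposition* (BTD). Shrestha et al. [3] used a *deep generative model* (DGM) of a single SLF, observing that one emitter has far fewer states than the aggregate. Timilsina, Shrestha and Fu [1] extended both models to sensors that quantize log-power after adding Gaussian dither. They proved error bounds for maximum likelihood estimation (MLE).

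**Challenges.** A single-emitter model simplifies training, but estimation still searches the joint states of all emitters. If one SLF has $p$ distinguishable states, there are about $p^R$ joint states, and the gradient method of [1] is not known to find the optimum that its theory describes. That theory also concerns linear power and uniformly placed sensors, whereas its experiments use log-power and include sensors confined to a hallway. Finally, it does not determine how many bits a sensor needs to send.

**Contributions.** We measure error in log-power and cap large errors. No separation, incoherence or conditioning assumption is made.

- **A Reduction to One Emitter.** We estimate a nonnegative sum of $R$ emitters using polynomially many draws from a one-emitter posterior. For any list of $p$ candidate SLFs, this gives an unconditional algorithm whose time is linear in $p$ and polynomial in $R$.

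- **The Sensor–Bit Trade-Off.** Suppose the prior gives mass at least $\exp(-H)$ near each true SLF. With a periodic one-bit quantizer, shared randomness and $b\le K$ bits per sensor, the expected error is $\widetilde O(R(H+K/b)/N)$ under every sensor distribution. A worst-case lower bound matches this when $H\gtrsim\log R$ and $IJ\gtrsim RH$. For a Lipschitz generator with latent dimension $D$, error $\epsilon$ thus needs only $\widetilde O(R(D+K)/\epsilon)$ sensors that send *one bit each*.

- **Polynomial-Time Recovery Under the BTD Model.** For nonnegative factors, no sampler is needed. One bit per sensor and bin gives error $\widetilde O((I+J)(RL)^2/N)$.

Both upper bounds tolerate model mismatch. Both also cover a uniform Gaussian quantizer, with an additional $N^{-1/2}$ term.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, and $\circ$ is the outer product. Logarithms are natural. The letter $C$ denotes absolute constants. The symbol $\widetilde O$ hides logarithmic factors, which the theorems make explicit. Running times count real arithmetic operations, elementary functions and matrix exponentials.

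## II. Background

### A. Problem Setup

The true map is $X^\natural(\omega,k)\in[0,\alpha]$, with location $\omega\in[I]\times[J]$ and bin $k\in[K]$. The work [1] quantizes $\log(X^\natural+a)$ for a small offset $a$. We measure power in units of $a$ and put

$$M^\natural=\log(1+X^\natural)\in[0,T],\qquad T=\log(1+\alpha)\ge1 .$$

One unit of $M^\natural$ is about 4.34 dB. Fix a cap $\kappa\in[1,5T]$. For an error $e$, define

$$\langle e\rangle=\min\{|e|,\kappa\},\qquad \ell(e)=\langle e\rangle\min\{|e|,1\}=\min\{e^2,|e|,\kappa\}.$$

Note that $\langle e\rangle^2\le\kappa\ell(e)$. The rates quoted in Sec. I are for $\kappa=1$.

Sensors at $\omega_1,\dots,\omega_N$ are processed in order. The location $\omega_s$ may depend on everything before step $s$, and the random choices within step $s$ use fresh randomness. Before reading sensor $s$, the fusion center forms a full map $\widehat M_s$. Its risk is

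$$\mathcal R=\mathbb E\,\frac1{NK}\sum_{s,k}\ell\big(M^\natural(\omega_s,k)-\widehat M_s(\omega_s,k)\big).\tag{1}$$

If the locations are i.i.d. from a possibly unknown distribution $\mu$, we output $\widehat M=\widehat M_\tau$ with $\tau$ uniform on $[N]$. Since $\omega_s$ is independent of $\widehat M_s$, the risk is then the error over the whole map:

$$\mathcal R=\mathbb E\sum_\omega\mu(\omega)\frac1K\sum_k\ell\big(M^\natural(\omega,k)-\widehat M(\omega,k)\big).\tag{2}$$

We compare $X^\natural$ with a fixed reference map

$$X^\circ=\sum_{r=1}^R S_r\circ c_r,\qquad S_r\ge0,\quad c_r\ge0.\tag{3}$$

With $\chi(d)=d^2\exp|d|$, the *model mismatch* is

$$\nu=\mathbb E\,\frac1{NK}\sum_{s,k}\chi\big(M^\natural(\omega_s,k)-\log(1+X^\circ(\omega_s,k))\big).$$

It is zero when the model is exact. When the modeling error is at most a few decibels, $\nu$ is comparable to its mean square.

### B. Prior Works on Provable SC and Related Methods

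*1) Quantized SC.* Romero et al. [4] treat quantized measurements with known PSDs. The blind bounds in [1] decay as $N^{-1/2}$ and, in the original units, carry a factor $(\alpha+a)^2/a$. The experiments there use $a=10^{-6}$ and $a=10^{-15}$. Later work analyzes MLE with untrained networks [5], and samples the factors of all emitters under diffusion priors [6]. For Gaussian linear measurements, Jalal et al. [7] showed that posterior sampling is nearly sample-optimal. In SC, that approach would sample all emitters jointly.

*2) Nonnegative Sparse Models.* The closest algorithmic result is due to Bhaskara et al. [8]. If a nonnegative linear system has an $R$-sparse nonnegative solution, they find an $\widetilde O(R/\epsilon^3)$-sparse solution with relative $\ell_1$ error $\epsilon$. Their method needs the real-valued right-hand side. Littlestone's Winnow [9] learns a disjunction of $R$ out of $p$ variables with $O(R\log p)$ mistakes. Theorem 1 can be read as a real-valued counterpart with an unrestricted dynamic range.

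*3) Ideas Used Here.* Our updates are exponentiated gradient steps [10]. Predicting at a root of the learner's own score comes from defensive forecasting [11]. The matrix updates follow [12]–[14], and their Fourier features resemble those behind the logarithmic bound for triangular truncation [17]. Periodic and multiscale one-bit quantizers appear in [15], [16].

### C. Challenges: Dynamic Range

Linear methods control error relative to the strongest signal, and so miss weak regions. Taking logarithms fixes this but destroys the additivity in (3). One could instead divide each equation by its measured power, but a single bit does not reveal that power.

## III. Proposed Approach

### A. Sensing and Quantization

A *report* encodes one value $m=M^\natural(\omega,k)$, with independent randomness for each report. From the report and its own prediction $t$, the fusion center computes a *residual* $\psi$. The sensor never learns $t$. First let $t\in[0,T]$.

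*1) Periodic Quantizer.* Draw a period $\lambda\in[N^{-1/2},16T]$ with $\log\lambda$ uniform, and a phase $\zeta$ uniform on $[0,1)$. Both are known to the fusion center. The sensor sends the bit

$$Y=\mathbb 1\{\operatorname{dist}(m/\lambda+\zeta,\mathbb Z)\le1/16\}.$$

Let $\sigma$ be the 1-periodic function that equals $1$ on $[\frac18,\frac38]$, equals $-1$ on $[\frac58,\frac78]$, and vanishes elsewhere in $[0,1)$. Set

$$\psi=\Lambda\min\{\lambda,\kappa\}\,Y\,\sigma(-t/\lambda-\zeta),\qquad \Lambda=\log(16T\sqrt N).$$

For this quantizer we put $\Delta=0$. The gaps in the support of $\sigma$ force $\psi=0$ unless $|m-t|\ge\lambda/16$. Quantization noise therefore shrinks as the prediction improves.

*2) Gaussian Quantizer.* This is the quantizer of [1] with $Q\ge2$ equally spaced levels and dither matched to the spacing. Let $\Delta=T/(Q-1)$ and $V\sim\mathcal N(0,\Delta^2)$. The sensor sends the point $Y$ of $\{0,\Delta,\dots,T\}$ nearest to $m+V$. The fusion center quantizes $t$ with independent dither to get $Y'$, and lets $\psi$ be $Y-Y'$ clipped to $[-\kappa,\kappa]$. For this quantizer we require $\kappa\ge5\Delta$ and put $\Lambda=1$.

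For $t\notin[0,T]$, let $\bar t$ be the nearer endpoint. If $|\bar t-t|<\kappa$, use the residual at $\bar t$ plus $\bar t-t$. Otherwise use $\psi=\kappa\operatorname{sign}(\bar t-t)$.

### B. Capped Superposition

Let $\phi(x)=\min\{x,2\}$. For powers $x_l\ge0$ and a trial level $t$, define the *score*

$$Z(t)=\sum_l\phi\big(x_l\exp(-t)\big)-1.\tag{4}$$

Its sign tells exactly whether $\log\sum_lx_l$ lies above or below $t$. It is additive over emitters, and each emitter contributes at most 2 however strong it is.

We learn a score and predict at its root. At the root, the capped contributions of all emitters add up to one. This keeps the variance of the update independent of $R$, and makes the sensor count linear in $R$.

## IV. Optimization and Implementation

Below, $c_0>0$ is a sufficiently small absolute constant.

### A. Algorithm for the DGM Model

Let $\pi$ be a prior on SLFs in $[0,1]^{I\times J}$. Let $\beta\ge1$ bound the PSD entries, and let $H\ge1$ be as in Assumption 1 below. Put $\varepsilon=1/(4\sqrt N)$ and

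$$\mathcal C=\{0\}\cup\Big\{\beta(1+\varepsilon)^{-j}:0\le j\le\Big\lceil\tfrac{\log(R\beta/\varepsilon)}{\log(1+\varepsilon)}\Big\rceil\Big\},\qquad h=\log|\mathcal C|=O\big(\log(N\log(4R\beta))\big).$$

Each sensor may send $b\in[K]$ reports. Split the bins into $n_g=\min\{b,\lceil Kh/H\rceil\}$ groups whose sizes differ by at most one. In each group, sensor $s$ reports a uniformly random set $B_s$ of $g=\lfloor b/n_g\rfloor$ bins, chosen by shared randomness.

The groups are processed separately. For a group $\mathcal K$ of size $G$, let $\pi_1$ be the product of $\pi$ and the uniform distribution on $\mathcal C^{\mathcal K}$. Set

$$\eta=\min\Big\{\frac{c_0}{\Lambda^2\kappa},\ \sqrt{\frac{gR(H+Gh)}{N\Delta^2}}\Big\},$$

ignoring the second entry if $\Delta=0$. Step $s$ is as follows.

1. Draw $n_d=10RN$ independent pairs $(S^{(l)},c^{(l)})$ from $\pi_s$.
2. For $k\in\mathcal K$, define $\widehat M_s(\omega,k)$ as the unique $t\ge0$ with
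$$\exp(-t)+\frac R{n_d}\sum_l\phi\big(S^{(l)}(\omega)c^{(l)}(k)\exp(-t)\big)=1.\tag{5}$$
3. For $k\in B_s$, compute the residual $\psi_{sk}$ at $t_{sk}=\widehat M_s(\omega_s,k)$. Set $\pi_{s+1}\propto\pi_s\exp(\eta\theta_s)$, where
$$\theta_s(S,c)=\frac1g\sum_{k\in B_s}\psi_{sk}\,\phi\big(S(\omega_s)c(k)\exp(-t_{sk})\big).$$

The left side of (5) is continuous and strictly decreasing, is at least 1 at $t=0$, and tends to 0. It is piecewise linear in $\exp(-t)$, so the root can be found by sorting.

A *single-emitter sampler* is a routine that draws from $\pi_s$. This distribution is the posterior of one emitter under a pseudo-likelihood with one factor per report.

If $\pi$ is supported on $p$ listed SLFs, the sampler is explicit. Given $S$, the entries $c(k)$ are independent under $\pi_s$. A table of $pK|\mathcal C|$ weights therefore suffices for exact sampling.

### B. Algorithm for the BTD Model

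Here every sensor reports every bin, and the bins are processed separately. Put $F=RL+1$ and $\Theta=2T+\kappa+2\log(FN)$.

Let $f(x)=\phi(\exp x)$ on $[-\Theta,\Theta]$. Reflect $f$ about $\Theta$ and extend it with period $4\Theta$. Let $f_n$ be its Fourier coefficient at frequency $\xi_n=\pi n/(2\Theta)$, and set

$$n_0=\lceil2\Theta FN\rceil,\qquad \Gamma=F\sum_{|n|\le n_0}|f_n|,\qquad E=(I+J)\Gamma\log\big((I+J)(2n_0+1)\big).$$

For $\omega=(i,j)$, let $x_n\in\mathbb C^{I+J}$ have entry $1/\sqrt2$ at position $i$, entry $\exp(\mathrm i\xi_nt)/\sqrt2$ at position $I+j$, and zeros elsewhere. Let $\Pi(\omega,t)$ be the block-diagonal orthogonal projector with blocks $x_nx_n^*$, $|n|\le n_0$. A positive semidefinite matrix $W$ defines the score

$$Z_W(\omega,t)=\operatorname{tr}\big(W\Pi(\omega,t)\big)-\Gamma-1.$$

Start from $W_1=\frac{\Gamma}{2n_0+1}\mathrm{Id}$, and let $\eta=\min\{c_0/(\Gamma\Lambda^2\kappa),\sqrt{E/(\Gamma N\Delta^2)}\}$. At step $s$, the prediction at $\omega$ is given by the first rule that applies.

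1. If $Z_{W_s}(\omega,-\kappa)\le0$, predict $-\kappa$.
2. If $Z_{W_s}(\omega,T+\kappa)\ge0$, predict $T+\kappa$.
3. Otherwise, bisect between these points to find $t$ with $|Z_{W_s}(\omega,t)|\le1/N$.

With the prediction $t_s$ at $\omega_s$ and its residual $\psi_s$, update

$$W_{s+1}=\exp\big(\log W_s+\eta\psi_s\Pi(\omega_s,t_s)\big).$$

## V. Recoverability Analysis

### A. Technical Preparations

The analysis uses the quantizers only through the following lemma.

**Lemma 1.** *Let $m\in[0,T]$, $t\in\mathbb R$ and $e=m-t$. For either quantizer,*

$$\operatorname{sign}(e)\,\mathbb E\psi\ge\tfrac1{64}\big(\langle e\rangle-N^{-1/2}\big)_+,\qquad|\mathbb E\psi|\le9\langle e\rangle,$$

$$|\psi|\le17\Lambda\kappa,\qquad\operatorname{Var}\psi\le256\Lambda^2\langle e\rangle^2+5\Delta^2.$$

The next lemma shows that a poor prediction makes the residual correlate with the true score.

**Lemma 2.** *In the setting of Lemma 1, let $x_l\ge0$ satisfy $\log\sum_lx_l=m-d$. Then the score (4) obeys*

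$$Z(t)\,\mathbb E\psi\ge\ell(e)/512-10\chi(d)-1/N.$$

The proofs are in Appendices A and B. We will also use the elementary bound

$$\chi(d')\le C\big(\chi(d)+1/N\big)\quad\text{when }|d'-d|\le N^{-1/2}.\tag{6}$$

### B. Recoverability Under the DGM Model

**Assumption 1.** In (3), $S_r\in[0,1]^{I\times J}$ and $c_r\in[0,\beta]^K$. For every $r$, the set

$$\mathcal N_r=\big\{S:\ |S-S_r|\le\varepsilon\big(S_r+1/(R\beta)\big)\text{ entrywise}\big\}$$

has $\pi(\mathcal N_r)\ge\exp(-H)$.

**Theorem 1.** *Under Assumption 1, for any sensor sequence and any $b\in[K]$, the algorithm of Sec. IV-A satisfies*

$$\mathcal R\le C\left(\kappa\Lambda^2\,\frac{R(H+Kh/b)}N+\Delta\sqrt{\frac{R(H+Kh)}{Nb}}+\nu\right).$$

*With the periodic quantizer, each sensor sends at most $b$ bits and the middle term vanishes. The algorithm makes at most $10RN^2b$ calls to the single-emitter sampler and otherwise runs in polynomial time. If $\pi$ is supported on $p$ listed SLFs, the total time is $p\cdot\operatorname{poly}(I,J,K,R,N,\log\beta)$.*

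The proof is in Appendix C. Assumption 1 covers the following cases.

- *Lists.* For the uniform prior on $p\ge3$ SLFs that include the $S_r$, take $H=\log p$.
- *Lipschitz generators.* Let the $S_r$ be outputs of a $P$-Lipschitz generator with values in $[0,1]^{I\times J}$, defined on a ball of radius $q$ in $\mathbb R^D$, as in [1]. A uniform latent vector falls within distance $\delta$ of any given point of the ball with probability at least $(1+2q/\delta)^{-D}$. Hence any $H\ge D\log(1+8qPR\beta\sqrt N)$ works.
- *Sigmoid outputs.* If the last layer is a sigmoid whose input is $P$-Lipschitz, then $\log S$ is $P$-Lipschitz too. Any $H\ge D\log(1+16qP\sqrt N)$ then works.

For $\kappa=1$ and the periodic quantizer, the power bounds $\alpha$ and $\beta$ enter the explicit factors only through their double logarithms.

**Remark 1.** The sampler can always be replaced by forward draws from the prior. A list of $p=\lceil\exp(H)\log(3RN)\rceil$ draws meets every $\mathcal N_r$ except with probability at most $1/N$. Theorem 1 then holds with $\log p$ in place of $H$. The cost is exponential in $H$, whereas exhaustive search over the joint states is exponential in $RH$.

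**Remark 2.** The algorithm returns a map and does not identify the emitters. Even deciding whether $R$ members of a list of binary fields sum to the all-ones field is NP-complete, since this contains exact cover by 3-sets [18].

### C. Recoverability Under the BTD Model

**Assumption 2.** In (3), $S_r=A_rB_r^\top$ with nonnegative $A_r\in\mathbb R^{I\times L}$ and $B_r\in\mathbb R^{J\times L}$, and $X^\circ\le\alpha$.

**Theorem 2.** *Under Assumption 2, for any sensor sequence, the algorithm of Sec. IV-B runs in time polynomial in $I,J,K,R,L,N,T$ and satisfies*

$$\mathcal R\le C\big(\kappa\Lambda^2\rho+\Delta\sqrt\rho+\nu\big),\qquad \rho=\frac{(I+J)(RL)^2\log^2\Theta\,\log\big((I+J)RLN\Theta\big)}N.$$

The proof is in Appendix D.

### D. A Matching Lower Bound

In a *$b$-bit protocol*, each sensor in turn sends $b$ bits. These may depend on its exact PSD, all sensor locations, all earlier messages and shared randomness. Computation is unrestricted.

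**Theorem 3.** *Let $H\ge2\log(2R)$, $IJ\ge2RH$ and $\beta=\alpha$. There are a prior $\pi$ and a sensor distribution $\mu$ with the following property. For every $b$-bit protocol and estimator, some map $X^\natural=X^\circ$ satisfying Assumption 1 makes the risk (2) at least*

$$\frac\kappa C\min\Big\{1,\frac{R(H+K/b)}N\Big\}.$$

The proof is in Appendix E. With the periodic quantizer, Theorem 1 is within a factor $O(\Lambda^2h)$ of this bound. In the worst case, feedback and joint search over emitters therefore save only logarithmic factors. The same is true of sending more than $\lceil K/H\rceil$ bits per sensor.

**Remark 3.** The uncapped log-domain squared error used in the experiments of [1] is covered too. Take $\kappa=T$ and clip $\widehat M$ to $[0,T]$, so that $e^2\le T\ell(e)$. For an exact model and the periodic quantizer, the mean squared error is $\widetilde O(T^2R(H+K/b)/N)$.

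## VI. Conclusion

Capping each emitter at the predicted power level reduces quantized SC to single-emitter sampling. With a periodic one-bit quantizer, the reduction attains the worst-case sensor–bit trade-off up to logarithmic factors. For nonnegative BTD maps, the same idea gives a polynomial-time estimator.

We do not show that the sampler can be implemented in time polynomial in $D$ for a general network. Nor do we claim that the Gaussian quantizer's $N^{-1/2}$ term or the factor $(RL)^2$ is optimal. The algorithms have not been tested numerically.

## References

[1] S. Timilsina, S. Shrestha, and X. Fu, "Quantized radio map estimation using tensor and deep generative models," arXiv:2303.01770, 2023.

[2] G. Zhang, X. Fu, J. Wang, X.-L. Zhao, and M. Hong, "Spectrum cartography via coupled block-term tensor decomposition," *IEEE Trans. Signal Process.*, 2020.

[3] S. Shrestha, X. Fu, and M. Hong, "Deep spectrum cartography: Completing radio map tensors using learned neural models," *IEEE Trans. Signal Process.*, 2022.

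[4] D. Romero, S.-J. Kim, G. B. Giannakis, and R. López-Valcarce, "Learning power spectrum maps from quantized power measurements," *IEEE Trans. Signal Process.*, 2017.

[5] S. Timilsina et al., "Domain-factored untrained deep prior for spectrum cartography," arXiv:2501.14116, 2025.

[6] L. Xu, R. Shrestha, and X. Fu, "Completing radio map tensors via factor diffusion posterior sampling," arXiv:2610.15980, 2026.

[7] A. Jalal, S. Karmalkar, A. G. Dimakis, and E. Price, "Instance-optimal compressed sensing via posterior sampling," *ICML*, 2021.

[8] A. Bhaskara, A. T. Suresh, and M. Zadimoghaddam, "Sparse solutions to nonnegative linear systems and applications," *AISTATS*, 2015.

[9] N. Littlestone, "Learning quickly when irrelevant attributes abound," *Mach. Learn.*, 1988.

[10] J. Kivinen and M. K. Warmuth, "Exponentiated gradient versus gradient descent for linear predictors," *Inf. Comput.*, 1997.

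[11] V. Vovk, A. Takemura, and G. Shafer, "Defensive forecasting," *AISTATS*, 2005.

[12] K. Tsuda, G. Rätsch, and M. K. Warmuth, "Matrix exponentiated gradient updates for on-line learning and Bregman projection," *JMLR*, 2005.

[13] E. Hazan, S. Kale, and S. Shalev-Shwartz, "Near-optimal algorithms for online matrix prediction," *COLT*, 2012.

[14] M. Herbster, S. Pasteris, and M. Pontil, "Mistake bounds for binary matrix completion," *NIPS*, 2016.

[15] P. T. Boufounos, "Universal rate-efficient scalar quantization," *IEEE Trans. Inf. Theory*, 2012.

[16] T. T. Cai and H. Wei, "Distributed Gaussian mean estimation under communication constraints," *JMLR*, 2024.

[17] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, 1970.

[18] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

## Appendix A: Proof of Lemma 1

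First let $t\in[0,T]$.

*Periodic quantizer.* Let $v\in[-\frac12,\frac12)$ equal $m/\lambda+\zeta$ modulo 1. It is uniform and independent of $\lambda$, and

$$\psi=\Lambda\min\{\lambda,\kappa\}\,\mathbb 1\{|v|\le\tfrac1{16}\}\,\sigma(e/\lambda-v).$$

If $\psi\ne0$, then $|e|/\lambda\ge\frac18-\frac1{16}=\frac1{16}$. Hence $|\psi|\le16\Lambda\langle e\rangle$, which gives the bounds on size and variance.

For the mean, put $\Psi(u)=\int_{-1/16}^{1/16}\sigma(u-v)\,dv$. This function is odd and satisfies $\Psi(u+\frac12)=-\Psi(u)$. On $[0,\frac12]$ it is nonnegative with integral $\frac1{32}$. It vanishes on $[0,\frac1{16}]$ and equals $\frac18$ on $[\frac3{16},\frac5{16}]$.

By oddness we may take $e>0$. The density of $\lambda$ is $1/(\Lambda\lambda)$. Substitute $u=e/\lambda$. The lower limit $e/(16T)$ is at most $\frac1{16}$, so it can be replaced by zero. Thus

$$\mathbb E\psi=\int_0^\infty\Psi(u)A(u)\,du=\int_{1/16}^{1/2}\Psi(u)\sum_{j\ge0}(-1)^jA(u+j/2)\,du,$$

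where $A(u)=u^{-1}\min\{e/u,\kappa\}\mathbb 1\{u\le e\sqrt N\}$.

Since $A$ is nonincreasing, the alternating sum lies between $A(u)-A(u+\frac12)\ge0$ and $A(u)\le256\langle e\rangle$. So $0\le\mathbb E\psi\le8\langle e\rangle$. If $e\ge N^{-1/2}$ and $u\in[\frac3{16},\frac5{16}]$, then

$$A(u)-A(u+\tfrac12)\ge\langle e\rangle\Big(\frac1u-\frac1{u+1/2}\Big)\ge\langle e\rangle.$$

In that case $\mathbb E\psi\ge\langle e\rangle/64$.

*Gaussian quantizer.* We have $|Y-m|\le|V|+\Delta/2$, and likewise for $Y'$. Clipping is 1-Lipschitz, so $\operatorname{Var}\psi\le\operatorname{Var}Y+\operatorname{Var}Y'\le4.5\Delta^2$. Also $|\psi|\le\kappa$.

Fix $t$ and write $\bar\psi(m)=\mathbb E\psi$. Symmetry gives $\bar\psi(t)=0$. Let $\Delta p_j\in[0,\Delta]$ be the expected increase of $\psi$ when $Y$ moves from $(j-1)\Delta$ to $j\Delta$. With $\varphi$ the standard normal density,

$$\bar\psi'(m)=\sum_{j=1}^{Q-1}p_j\,\varphi\big(m/\Delta-j+\tfrac12\big)\in[0,1+\varphi(0)]\subset[0,1.4].$$

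Suppose $|m-t|\le\kappa/2$, and choose $j$ with $(j-1)\Delta\le m\le j\Delta$. With probability at least $0.68$, the dither of $Y'$ has size at most $\Delta$. Both levels are then within $\kappa/2+2.5\Delta\le\kappa$ of $Y'$, so neither difference is clipped. Therefore $\bar\psi'(m)\ge0.68\,\varphi(\frac12)\ge0.2$. Integration gives $0.1\langle e\rangle\le\operatorname{sign}(e)\bar\psi(m)\le1.4\langle e\rangle$.

*Predictions outside $[0,T]$.* If $|\bar t-t|\ge\kappa$, then $\psi=\operatorname{sign}(e)\langle e\rangle$ and all claims hold. Otherwise, $m-\bar t$ and $\bar t-t$ do not have opposite signs. Each of $\langle m-\bar t\rangle$ and $|\bar t-t|$ is then at most $\langle e\rangle$, and their sum is at least $\langle e\rangle$. Adding the constant $\bar t-t$ to the residual at $\bar t$ gives the stated bounds. ∎

## Appendix B: Proof of Lemma 2

Put $e'=e-d$, so that $\sum_lx_l\exp(-t)=\exp e'$. Since $\phi$ is subadditive and $\phi(x)\le x$,

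$$\min\{\exp e',2\}-1\le Z(t)\le\exp e'-1.$$

Hence $Z(t)$ has the sign of $e'$, and $\frac12\min\{|e'|,1\}\le|Z(t)|\le\exp|e'|-1$.

If $|e|\ge2|d|$, then $e'$ has the sign of $e$ and $|e'|\ge|e|/2$. Lemma 1 gives

$$Z(t)\mathbb E\psi\ge\tfrac1{256}\big(\langle e\rangle-N^{-1/2}\big)_+\min\{|e|,1\}.$$

This is at least $\ell(e)/512$ when $\langle e\rangle\ge2N^{-1/2}$. Otherwise it is nonnegative and $\ell(e)\le4/N$.

If $|e|<2|d|$, then $\ell(e)\le4\chi(d)$. The product $Z(t)\mathbb E\psi$ is negative only if $e$ and $e'$ have opposite signs. Both then have size at most $|d|$, so the product is at least $-9|d|(\exp|d|-1)\ge-9\chi(d)$. The claim follows in every case. ∎

## Appendix C: Proof of Theorem 1

Fix a group $\mathcal K$ of size $G$.

*Step 1: Reference score.* Round each $c_r(k)$ down to $c_r'(k)\in\mathcal C$. Then $0\le c_r-c_r'\le\varepsilon c_r+\varepsilon/R$. For any choice of $S_r'\in\mathcal N_r$, entrywise,

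$$\Big|\sum_rS_r'c_r'-X^\circ\Big|\le\sum_r|S_r'-S_r|\,c_r+\sum_rS_r(c_r-c_r')\le2\varepsilon(1+X^\circ).$$

So $\log(1+\sum_rS'_rc'_r)$ is within $4\varepsilon=N^{-1/2}$ of $\log(1+X^\circ)$.

Let $\mathcal A_r$ be the set of pairs with $S\in\mathcal N_r$ and $c=c_r'$ on $\mathcal K$. Then $\pi_1(\mathcal A_r)\ge\exp(-H-Gh)$. Let $\pi^r$ be $\pi_1$ conditioned on $\mathcal A_r$.

For every $k\in\mathcal K$, put $t_{sk}=\widehat M_s(\omega_s,k)$ and $e_{sk}=M^\natural(\omega_s,k)-t_{sk}$. Let $\bar\psi_{sk}$ be the mean residual at this prediction. With $\phi_{sk}(S,c)=\phi(S(\omega_s)c(k)\exp(-t_{sk}))$, define

$$Z^\circ_{sk}=\exp(-t_{sk})-1+\sum_r\int\phi_{sk}\,d\pi^r,\qquad Z_{sk}=\exp(-t_{sk})-1+R\int\phi_{sk}\,d\pi_s.$$

Since $t_{sk}\ge0$, the number $Z^\circ_{sk}$ is an average of scores (4), each with one extra power equal to 1. Let $d_{sk}=M^\natural(\omega_s,k)-\log(1+X^\circ(\omega_s,k))$. Lemma 2 and (6) give

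$$\bar\psi_{sk}Z^\circ_{sk}\ge\ell(e_{sk})/512-C\big(\chi(d_{sk})+1/N\big).\tag{7}$$

*Step 2: Sampling error.* Condition on the past and on $\omega_s$, and fix $k$. Let $\widehat z(t)$ be the left side of (5) minus one, and let $z(t)$ be its mean. Both are continuous and strictly decreasing, are nonnegative at 0, and tend to $-1$. Moreover, $\widehat z(t_{sk})=0$ and $z(t_{sk})=Z_{sk}$.

Let $x>0$. If the event $Z_{sk}\ge x$ is possible, there is a fixed $t_x$ with $z(t_x)=x$, and the event implies $\widehat z(t_x)\le0$. Likewise, $Z_{sk}\le-x$ implies that $\widehat z\ge0$ at the fixed point where $z=-x$.

At either point, the random part of $\widehat z$ is a sum of independent terms in $[0,2R/n_d]$ with total mean at most $1+x$. Its variance is thus at most $(2R/n_d)(1+x)$. Bernstein's inequality yields

$$\mathbb P(|Z_{sk}|\ge x)\le2\exp\Big(-\frac{n_dx^2}{4R(1+4x/3)}\Big)\le2\exp\big(-N\min\{x,x^2\}\big).$$

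Integrating the tail gives

$$\mathbb EZ_{sk}^2\le6/N.\tag{8}$$

*Step 3: Potential.* The normalizing constants of the updates telescope. Restricting to $\mathcal A_r$ and applying Jensen's inequality,

$$\sum_s\log\int\exp(\eta\theta_s)\,d\pi_s=\log\int\exp\Big(\eta\sum_s\theta_s\Big)d\pi_1\ge-(H+Gh)+\eta\sum_s\int\theta_s\,d\pi^r.$$

By Lemma 1, $|\eta\theta_s|\le34c_0\le1$. Each term on the left is therefore at most $\int(\eta\theta_s+\eta^2\theta_s^2)\,d\pi_s$. Summing over $r$ and dividing by $\eta$,

$$\sum_s\frac1g\sum_{k\in B_s}\psi_{sk}(Z^\circ_{sk}-Z_{sk})\le\frac{R(H+Gh)}\eta+\eta R\sum_s\int\theta_s^2\,d\pi_s.\tag{9}$$

*Step 4: Expectations.* Condition on everything up to step $s$ except that step's quantizer randomness. The residuals $\psi_{sk}$ are then independent. By Jensen's inequality, Lemma 1 and $\phi^2\le2\phi$, for each $(S,c)$,

$$\mathbb E\theta_s^2\le\frac1g\sum_{k\in B_s}\Big(\bar\psi_{sk}^2+\frac{\operatorname{Var}\psi_{sk}}g\Big)\phi_{sk}^2\le\frac Cg\sum_{k\in B_s}\Big(\Lambda^2\langle e_{sk}\rangle^2+\frac{\Delta^2}g\Big)\phi_{sk}.$$

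Now $R\int\phi_{sk}\,d\pi_s\le1+|Z_{sk}|$, which removes the factor $R$ from the last term of (9).

The set $B_s$ is uniform and independent of the past, of $\omega_s$ and of the draws. In expectation, averages over $B_s$ are thus averages over $\mathcal K$. Let $\overline{\mathbb E}$ denote expectation averaged over $s\in[N]$ and $k\in\mathcal K$. Put $\mathcal R_{\mathcal K}=\overline{\mathbb E}\ell(e)$ and $\nu_{\mathcal K}=\overline{\mathbb E}\chi(d)$. From (7) and (9),

$$\frac{\mathcal R_{\mathcal K}}{512}\le\frac{R(H+Gh)}{\eta N}+C\Big(\nu_{\mathcal K}+\frac1N\Big)+\overline{\mathbb E}\Big[9\langle e\rangle|Z|+C\eta\Big(\Lambda^2\langle e\rangle^2+\frac{\Delta^2}g\Big)(1+|Z|)\Big].$$

We have $\eta\Lambda^2\kappa\le c_0$, $\langle e\rangle\le\kappa$ and $\langle e\rangle^2\le\kappa\ell(e)$. By Cauchy–Schwarz and (8), the last expectation is at most

$$Cc_0\mathcal R_{\mathcal K}+C\sqrt{\kappa\mathcal R_{\mathcal K}/N}+C\eta\Delta^2/g.$$

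For small $c_0$, the first two terms total at most $\mathcal R_{\mathcal K}/1024+C\kappa/N$. Moving the risk term to the left and substituting $\eta$ gives

$$\mathcal R_{\mathcal K}\le C\left(\kappa\Lambda^2\frac{R(H+Gh)}N+\Delta\sqrt{\frac{R(H+Gh)}{Ng}}+\nu_{\mathcal K}\right).$$

*Step 5: Combining the groups.* We have $G\le2K/n_g$ and $g\ge b/(2n_g)$. By the choice of $n_g$,

$$Gh\le2\max\{H,Kh/b\},\qquad (H+Gh)/g\le2(H+3Kh)/b.$$

Averaging over the groups with weights $G/K$ proves the risk bound. There are $Nn_gn_d\le10RN^2b$ draws, and the running times follow from Sec. IV-A. ∎

## Appendix D: Proof of Theorem 2

Fix a bin $k$.

*Step 1: Fourier bounds.* The function $f$ is continuous. Over one period, its total variation is at most 4 and that of $f'$ is 8. Integration by parts gives $|f_0|\le2$ and $|f_n|\le\min\{1/|n|,\Theta/n^2\}$ for $n\neq0$. Hence $\Gamma\le CF\log\Theta$.

The partial sum $\tilde f$ over $|n|\le n_0$ is real and satisfies $|\tilde f-f|\le2\Theta/n_0\le1/(FN)$. Since $\max f=2$, we also have $\Gamma\ge1$.

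*Step 2: Reference matrix.* Write $1+X^\circ(\cdot,k)=\sum_{l=1}^Fu_lv_l^\top$ with nonnegative vectors and $\max_iu_l(i)=1$. Then $v_l\le\exp T$.

Raise the entries of $u_l$ to at least $\exp(-T)/(FN)$, and those of $v_l$ to at least $1/(FN)$. Any product $u_l(i)v_l(j)$ that changes is at most $1/(FN)$ afterwards. The logarithm of the sum therefore changes by at most $1/N$. For $t\in[-\kappa,T+\kappa]$, every number $\log(u_l(i)v_l(j))-t$ now lies in $[-\Theta,\Theta]$.

Define $w_{ln}\in\mathbb C^{I+J}$ by

$$w_{ln}(i)=\exp\big(-\mathrm i\xi_n\log u_l(i)\big),\qquad w_{ln}(I+j)=\exp\big(\mathrm i\arg f_n+\mathrm i\xi_n\log v_l(j)\big).$$

Let $U\succeq0$ be block diagonal with blocks $|f_n|\sum_lw_{ln}w_{ln}^*$. Then $\operatorname{tr}U=(I+J)\Gamma=\operatorname{tr}W_1$. Also,

$$|f_n|\,|x_n^*w_{ln}|^2=|f_n|+\operatorname{Re}\Big(f_n\exp\big(\mathrm i\xi_n(\log(u_l(i)v_l(j))-t)\big)\Big).$$

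Summing over $n$ and $l$ gives $Z_U(\omega,t)=\sum_l\tilde f(\log(u_l(i)v_l(j))-t)-1$. This is within $1/N$ of the score (4) for the powers $u_l(i)v_l(j)$.

Let $e_s$, $d_s$ and $\bar\psi_s$ be the error, the model error and the mean residual at step $s$, as in Appendix C. Lemmas 1 and 2 and (6) give

$$\bar\psi_sZ_U(\omega_s,t_s)\ge\ell(e_s)/512-C\big(\chi(d_s)+\kappa/N\big).\tag{10}$$

*Step 3: Potential.* Let $D_s=\operatorname{tr}(U\log U-U\log W_s-U+W_s)$. Klein's inequality gives $D_s\ge0$. Every eigenvalue of $U$ is at most $(I+J)\Gamma$, so $D_1\le E$.

The Golden–Thompson inequality states that $\operatorname{tr}\exp(A+B)\le\operatorname{tr}(\exp A\exp B)$ for Hermitian $A,B$. Since $\Pi$ is a projector, it gives

$$D_{s+1}-D_s\le-\eta\psi_s(Z_U+\Gamma+1)+\big(\exp(\eta\psi_s)-1\big)(Z_{W_s}+\Gamma+1),$$

with the scores evaluated at $(\omega_s,t_s)$.

Under rule 1, $\psi_s=\kappa$ and $Z_{W_s}\le0$. Under rule 2, $\psi_s=-\kappa$ and $Z_{W_s}\ge0$. Under rule 3, $|Z_{W_s}|\le1/N$. As $|\eta\psi_s|\le1$, in all three cases

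$$\big(\exp(\eta\psi_s)-1\big)Z_{W_s}\le2\eta|\psi_s|/N.$$

Using $\exp x-1\le x+x^2$ for $|x|\le1$ and summing over $s$,

$$\sum_s\psi_sZ_U(\omega_s,t_s)\le E/\eta+2\eta\Gamma\sum_s\psi_s^2+34\Lambda\kappa.$$

*Step 4: Expectations.* By Lemma 1, the conditional mean of $\psi_s^2$ is at most $C(\Lambda^2\kappa\ell(e_s)+\Delta^2)$. Take expectations and use (10). Since $\eta\Gamma\Lambda^2\kappa\le c_0$, the loss terms on the right can be absorbed on the left. The risk $\mathcal R_k$ and mismatch $\nu_k$ of this bin thus satisfy

$$\mathcal R_k\le C\Big(\frac E{\eta N}+\eta\Gamma\Delta^2+\nu_k+\frac{\Lambda\kappa}N\Big).$$

Substitute $\eta$, note that $1/N\le\Gamma E/N\le C\rho$, and average over $k$. This proves the risk bound.

Each update takes $2n_0+1$ matrix exponentials of size $I+J$. The score is Lipschitz in $t$ with constant at most $\xi_{n_0}\operatorname{tr}W_s\le\xi_{n_0}(I+J)\Gamma\exp N$. Bisection therefore ends after polynomially many steps. ∎

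## Appendix E: Proof of Theorem 3

Let $D=\lfloor(H-\log R)/\log2\rfloor$, so that $H/2\le D<2H$. Mark $RD$ locations, in $R$ blocks of size $D$. At least one location is unmarked. Let $\pi$ be uniform on the binary SLFs supported within a single block. There are at most $R2^D\le\exp H$ of them.

Both families below have $M^\natural\in\{0,T\}$. If rounding $\widehat M$ to $\{0,T\}$ gives the wrong value, the loss is at least $\ell(T/2)\ge\kappa/20$.

*Unknown SLFs.* Put $\gamma=\min\{1,RD/(2N)\}$. Let $\mu$ give mass $\gamma/(RD)$ to each marked location and the rest to an unmarked one. Let $c_r\equiv\alpha$, and fill block $r$ of $S_r$ with independent fair bits.

A marked location receives no sensor with probability at least $1-N\gamma/(RD)\ge\frac12$. Its bit is then independent of all messages and is guessed wrongly with probability $\frac12$. The average risk is at least $\gamma\kappa/80$.

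*Unknown PSDs.* Put $\gamma=\min\{1,RK/(4Nb)\}$. Let $S_r$ be the indicator of one location in block $r$. Let $\mu$ give each of these $R$ locations mass $\gamma/R$, and the rest to an unmarked one. Draw the $RK$ values $c_r(k)$ independently and uniformly from $\{0,\alpha\}$.

Condition on the sensor locations and all protocol randomness. A sensor at the unmarked location sees zero power, so its message is determined by the earlier messages. The conditional entropy of the transcript is therefore at most $\gamma Nb\le RK/4$ bits.

Let $\bar p$ be the average probability of guessing one of the $RK$ values wrongly, and let $h_2$ be the binary entropy function. Fano's inequality and concavity give $1-h_2(\bar p)\le\frac14$, so $\bar p\ge\frac15$. The average risk is at least $\gamma\kappa/100$.

Choose the construction with the larger bound. Some map in its family has risk at least the average, which proves the theorem. ∎
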